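# Sharp Horizon Floors for the Stability of Varying Horizon MPC With a Lyapunov Terminal Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability theorem for the varying horizon economic model predictive control (EMPC) of Xiong, He, Du and Mu (2025) covers only non-decreasing horizons. This paper determines how far that restriction can be relaxed in a favourable case: the cost is known, the state is unconstrained, and the scheme reduces to MPC whose terminal penalty is a global control Lyapunov function. Let $\gamma$ bound the ratio of this penalty to the state cost. For nonlinear plants, a product formula bounds the nominal closed loop under every horizon sequence and gives the exact worst-case growth rate under every periodic one. The smallest lower bound on the horizon that makes every sequence stabilizing for every such plant is $\gamma\ln\gamma+O(\sqrt\gamma)$ as $\gamma\to\infty$. For linear quadratic problems of unrestricted dimension it is $2\gamma\ln\ln\gamma+O(\gamma)$, and input-to-state stability holds above an explicit bound of this size. The matching example is a contractive linear plant, destabilized by a horizon that moves by at most two per step. It satisfies every other hypothesis of the theorem of Xiong et al.

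## 1 INTRODUCTION

Adjusting the prediction horizon online is a common way to reduce the computational load of model predictive control (MPC). If the terminal penalty is a control Lyapunov function, every fixed horizon is stabilizing (Mayne et al., 2000), and a large weight on the penalty can replace the terminal constraint (Limon et al., 2006). Adaptive schemes such as those of Krener (2016) and Zhao et al. (2026) combine terminal ingredients with specific rules for changing the horizon.

Xiong et al. (2025) bring this idea to economic MPC with a learned cost. Their rule may lengthen or shorten the horizon, and their simulations report the best economic performance when it shrinks. Their Theorem 2 on input-to-state stability (ISS), however, requires a non-decreasing horizon. This leaves open which decreases are harmless, and whether a lower bound on the horizon, which we call a *floor*, makes all of them harmless.

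The closest quantitative results concern MPC without a Lyapunov terminal penalty. Suppose that the optimal cost is at most $\gamma$ times the state cost. The formula of Grüne et al. (2010, Theorem 5.4) then certifies a fixed horizon $N$ when $\gamma(1-1/\gamma)^{N-1}<1$, that is, from about $\gamma\ln\gamma$ on. Grüne (2009) showed that conditions of this type are tight for nonlinear plants. For state-dependent horizons, Granzotto et al. (2019, Corollary 2) give a sufficient floor of about $2\gamma\ln\gamma$. Jahn and Pannek (2011) treat general adaptation rules through suboptimality estimates evaluated online, and Mümken et al. (2026) use a floor and a horizon-independent Lyapunov function for drone coordination. We know of no matching necessary and sufficient floors for MPC with a Lyapunov terminal penalty, where any instability must come from the variation of the horizon alone.

This paper provides such floors, with $\gamma$ bounding the terminal penalty as in Assumption 1 below. There are three contributions.

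1) For nonlinear plants without state constraints, we find the exact worst-case nominal growth rate under each periodic horizon sequence. Shortening the horizon by one is always harmless, whereas shortening it by two is not. The smallest safe floor is characterized exactly and equals $\gamma\ln\gamma+O(\sqrt\gamma)$.

2) For unconstrained linear quadratic (LQ) problems of arbitrary dimension, the smallest safe floor is $2\gamma\ln\ln\gamma+O(\gamma)$. The upper bound comes with an explicit ISS estimate that holds for every horizon rule.

3) The LQ counterexamples can be run inside the algorithm of Xiong et al. (2025) with a known, strictly dissipative cost. Hence no extension of their Theorem 2 to horizons that move by two per step can hold with a floor below $2\gamma\ln\ln\gamma-O(\gamma)$.

Several tools are classical. Lemma 1 is a relaxed dynamic programming estimate in the style of Lincoln and Rantzer (2006), and building a worst-case plant from extremal cost sequences follows Grüne (2009). Lemma 3 adapts the dyadic splitting of Rademacher (1922) and Menchoff (1923) to Riccati gains. Lemma 4 uses a lossless lattice (Vaidyanathan, 1993). Its angles imitate the Hilbert matrix, whose triangular truncation has logarithmic norm (Kwapień and Pełczyński, 1970).

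Section 2 formulates the problem. Sections 3 and 4 treat the nonlinear and LQ cases, Section 5 gives two small examples, and Section 6 concludes. Two longer proofs are in the Appendix.

**Notation:** $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\mathbf I_a^b=\{a,\dots,b\}$, and $\mathbf 1$ is the all-ones vector. The order on symmetric matrices is written $\preceq$. Asymptotic statements refer to $\gamma\to\infty$, with absolute constants.

## 2 PROBLEM DESCRIPTION AND PRELIMINARY

Consider the system
$$x_{k+1}=f(x_k,u_k)+\delta_k,\qquad x_k\in R^n,\quad u_k\in U. \tag{1}$$
It is called nominal when $\delta\equiv0$. Along nominal predictions from $x_0=x$, define
$$J(x,\mathbf u,j)=\sum_{i=0}^{j-1}L(x_i,u_i)+E(x_j),\qquad V_j(x)=\min_{\mathbf u}J(x,\mathbf u,j), \tag{2}$$
with $V_0=E$. The minima are assumed to be attained. Given horizons $N_k\ge1$, the controller applies at time $k$ the first input of a minimizer of $J(x_k,\cdot,N_k)$.

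**Assumption 1.** There are a number $\gamma>1$ and a control law $\kappa$ such that, for all $x\in R^n$ and $u\in U$,
$$L(x,u)\ge\|x\|^2,\qquad 0\le E(x)\le\gamma\|x\|^2,\qquad E(f(x,\kappa(x)))+L(x,\kappa(x))\le E(x). \tag{3}$$

Throughout, $q=1-1/\gamma$. A problem is *LQ* if $f=Ax+Bu$, $U=R^m$, $L=x^\top Qx+u^\top Ru$ with $R\succ0$, and $E=x^\top Px$. Any $Q\succ0$ can be normalized to $I$ by a change of coordinates, and $\gamma$ is then an upper bound on the eigenvalues of $Q^{-1}P$.

**Remark 1.** Consider the economic cost
$$L^e(x,u)=L(x,u)+E(f(x,u))-E(x). \tag{4}$$
Its sum over $j$ steps is $J(x,\mathbf u,j)-E(x)$, by the usual rotation argument (Angeli et al., 2012). Thus (2) is EMPC without terminal conditions for the cost (4), which is strictly dissipative with storage function $E$. In the notation of Xiong et al. (2025), $L=L_a$ and $E=\lambda E_a$, so $\gamma$ grows in proportion to their terminal weight $\lambda$.

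**Definition 1.** An integer $N\ge1$ is a *safe floor* for a class of problems if every nominal closed-loop trajectory converges to the origin, for every problem in the class and every sequence $N_k\ge N$. We write $N_{\rm nl}(\gamma)$ for the smallest safe floor of all problems satisfying Assumption 1, and $N_{\rm lq}(\gamma)$ for that of the LQ problems among them. Dimensions are unrestricted in both classes.

**Lemma 1.** Under Assumption 1, the following hold for all $j\ge0$.

(i) $\|x\|^2\le V_{j+1}(x)\le V_j(x)\le\gamma\|x\|^2$.

(ii) If $u$ is an optimal first input for horizon $j+1$, then $V_j(f(x,u))\le qV_{j+1}(x)$.

(iii) $V_{j'}(x)\ge(1-q^{j+1})V_j(x)$ for all $j'\ge j$.

**Proof.** By (3), $V_1\le V_0$, and monotonicity of the Bellman operator gives (i). For (ii), use $V_j(f(x,u))=V_{j+1}(x)-L(x,u)$ and $L(x,u)\ge V_{j+1}(x)/\gamma$.

For (iii), let $j'>j$ and take an optimal trajectory $x_i$ for horizon $j'$, with stage costs $\ell_i$. Put $r_i=V_j(x)-\sum_{t<i}\ell_t$. For $i\le j$ we have $r_i\le V_{j-i}(x_i)\le\gamma\ell_i$, so $r_{i+1}=r_i-\ell_i\le qr_i$. Hence $V_j(x)-V_{j'}(x)\le r_{j+1}\le q^{j+1}V_j(x)$. $\square$

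## 3 EXACT STABILITY CONDITION FOR NONLINEAR SYSTEMS

Call $k+N_k$ the *deadline* at time $k$. A time $k\ge1$ is a *drop* if the deadline moves backward, that is, if $N_k\le N_{k-1}-2$. Define
$$g_k=\begin{cases}q/(1-q^{N_k+1})&\text{if $k$ is a drop},\\ q&\text{otherwise},\end{cases}\qquad G_T=\prod_{k=1}^Tg_k. \tag{5}$$

**Theorem 1.** (a) Under Assumption 1, every nominal closed-loop trajectory satisfies $\|x_T\|^2\le\gamma G_T\|x_0\|^2$ for all $T$.

(b) Let the horizon sequence be periodic and let $\chi\in(0,1]$. There is a problem satisfying Assumption 1, with $f(x,u)=A_ux$ and $U=\{0,1\}$, that has a nonzero nominal closed-loop trajectory with $\|x_T\|^2=\chi^TG_T\|x_0\|^2$ for all $T$. If $\chi<1$, the optimal first input is unique along this trajectory.

**Proof.** (a) Lemma 1(ii) gives $V_{N_{k-1}-1}(x_k)\le qV_{N_{k-1}}(x_{k-1})$. Apply Lemma 1(iii) if $k$ is a drop, and Lemma 1(i) otherwise. In both cases $V_{N_k}(x_k)\le g_kV_{N_{k-1}}(x_{k-1})$, and (a) follows.

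(b) Take orthonormal vectors $\mathbf e_{k,j}$ as a basis, with $k$ counted modulo the period and $j\in\mathbf I_0^{N_k}$. Set
$$A_0\mathbf e_{k,j}=\sqrt q\,\mathbf e_{k,j+1}\quad(j<N_k),\qquad A_0\mathbf e_{k,N_k}=0,\qquad A_1\mathbf e_{k,0}=\sqrt{\chi g_{k+1}}\,\mathbf e_{k+1,0},$$
and let $A_1$ agree with $A_0$ on the other basis vectors. With $L=\|x\|^2$, $E=\gamma\|x\|^2$ and $\kappa=0$, Assumption 1 holds because $\|A_0\|^2=q$.

From $\mathbf e_{k,0}$, all plans of length $j$ that start with input $0$ produce the same states. Their cost is $\gamma$ if $j\le N_k$, and $\gamma(1-q^{N_k+1})$ if $j>N_k$. At horizon $N_k$, starting with input $0$ therefore costs exactly $\gamma$. Applying the same formula at $\mathbf e_{k+1,0}$ with $j=N_k-1$, the plan $(1,0,\dots,0)$ costs $1+\chi q\gamma$, whether or not $k+1$ is a drop. This is at most $\gamma$, and it is less than $\gamma$ if $\chi<1$. By homogeneity, input $1$ is optimal at every time along $x_k=(\chi^kG_k)^{1/2}\mathbf e_{k,0}$. $\square$

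**Corollary 1.** The floor $N$ is safe for all problems satisfying Assumption 1 if and only if
$$\prod_{i=0}^{j-1}\bigl(1-q^{N+1+2i}\bigr)>q^{j+1}\qquad\text{for all }j\ge1. \tag{6}$$
Consequently, $N_{\rm nl}(\gamma)=\gamma\ln\gamma+O(\sqrt\gamma)$.

**Proof.** If (6) fails for some $j$, repeat the horizons $N+2j,N+2j-2,\dots,N$. The product of the $g_k$ over one period is at least one. Theorem 1(b) with $\chi=1$ then gives a trajectory that does not converge to the origin.

Conversely, suppose that (6) holds. For $j\ge0$, define $\rho_j>0$ by
$$\rho_j^{\,j+1}=q^{j+1}\Big/\prod_{i<j}\bigl(1-q^{N+1+2i}\bigr).$$
Each $\rho_j$ is less than one and $\rho_j\to q$, so $\rho=\sup_j\rho_j<1$. Put $g_0=q$ and partition $\mathbf I_0^T$ into blocks, each consisting of one non-drop time followed by $j\ge0$ drops. Read backward, the horizons at these drops are at least $N,N+2,\dots$, so the block contributes at most $\rho^{j+1}$. Thus $qG_T\le\rho^{T+1}$, and Theorem 1(a) gives convergence.

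If $N\ge\gamma\ln\gamma$, every factor in (6) is at least $q$, so (6) holds. For the lower bound take $j=\lceil\sqrt\gamma\rceil$. The left side of (6) is at most $\exp(-jq^{N+2j})$. Since $\ln(1/q)\le1/(\gamma-1)$, condition (6) fails whenever
$$N\le(\gamma-1)\ln(\gamma-1)-(\gamma-1)/j-2j.\qquad\square$$

**Remark 2.** To leading order, $N_{\rm nl}$ equals the fixed horizon that Grüne et al. (2010) require with no terminal penalty at all. In the nonlinear worst case, free variation of the horizon removes almost all the benefit of a Lyapunov terminal penalty.

## 4 HORIZON FLOOR FOR LINEAR QUADRATIC PROBLEMS

### 4.1 Robust Stability Above the Floor

Fix an LQ problem satisfying Assumption 1 and a floor $N$. Write $V_j(x)=x^\top P_jx$ and $H_j=R+B^\top P_jB$, and let $K_j$ be the optimal gain for horizon $j$. Completing the square gives
$$L(x,u)+V_{j-1}(Ax+Bu)=V_j(x)+(u-K_jx)^\top H_{j-1}(u-K_jx). \tag{7}$$
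Put $\epsilon=q^N$ and $\eta=\epsilon/(1-\epsilon)^2$. By Lemma 1, for $j'\ge j\ge N-1$,
$$(1-\epsilon)P_j\preceq P_{j'}\preceq P_j,\qquad(1-\epsilon)H_j\preceq H_{j'}\preceq H_j. \tag{8}$$
Inputs are measured by $|e|^2=e^\top H_{N-1}e$. For a finite sequence of inputs, $|e|^2$ denotes the sum of these terms.

Consider a nominal trajectory with arbitrary inputs on $I=\mathbf I_s^{t-1}$. An integer $D$ is *admissible* on $I$ if $D\ge k+N$ for all $k\in I$. The *residual* for the deadline $D$ is
$$e_k^D=u_k-K_{D-k}x_k.$$
The trajectory is *$D$-optimal* if $e^D=0$, and it is *forced* if $x_s=0$. By linearity, every trajectory is the sum of a $D$-optimal one with the same initial state and a forced one with the same residual $e^D$. Summing (7) shows that a forced trajectory satisfies
$$V_{D-t}(x_t)\le\sum_{k\in I}(e_k^D)^\top H_{D-k-1}e_k^D\le|e^D|^2. \tag{9}$$

**Lemma 2.** Let $D'\le D$ both be admissible on $I=\mathbf I_s^{t-1}$. Every $D$-optimal trajectory satisfies
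$$|e^{D'}|^2\le\eta\,(V_{D'-s}-V_{D-s})(x_s).$$

**Proof.** Parametrize the trajectories from $x_s$ by $e=e^{D'}$. Then $x_t=\bar x+\xi(e)$, where $\xi(e)$ is the final state of the forced part. Put $W(e)=\sum_{k\in I}e_k^\top H_{D'-k-1}e_k$ and $\Delta=P_{D'-t}-P_{D-t}\succeq0$. By (7),
$$\sum_{k\in I}L(x_k,u_k)+V_{D-t}(x_t)=V_{D'-s}(x_s)+W(e)-x_t^\top\Delta x_t. \tag{10}$$
By (8) and (9), $\xi(e)^\top\Delta\xi(e)\le\epsilon W(e)$.

The $D$-optimal trajectory minimizes (10), with value $V_{D-s}(x_s)$. Stationarity under scaling of $e$ gives $W(e)=x_t^\top\Delta\xi(e)$. The Cauchy–Schwarz inequality and (10) then yield
$$W(e)\le\epsilon\,x_t^\top\Delta x_t=\epsilon\bigl[W(e)+(V_{D'-s}-V_{D-s})(x_s)\bigr].$$
Since $W(e)\ge(1-\epsilon)|e|^2$, the claim follows. $\square$

The next lemma allows the deadline to change arbitrarily with time, at the price of two logarithmic factors.

**Lemma 3.** Let $p\ge1$ be an integer with $4p^2\eta\le1$, and let $a,b\in\mathbf I_0^p$. Let $I$ be an interval of at most $2^a$ times starting at $s$, and let $\mathcal S\subseteq I$ contain its last time. Take integers $D$ and $D_k$ with $k+N\le D_k\le D$ for $k\in\mathcal S$. Suppose that $\{D\}\cup\{D_k:k\in\mathcal S\}$ has at most $2^b$ elements, the least of which is $D_-$.

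(i) Every $D$-optimal trajectory on $I$ satisfies
$$\sum_{k\in\mathcal S}|e_k^{D_k}|^2\le4b^2\eta\,(V_{D_--s}-V_{D-s})(x_s).$$

(ii) Every forced trajectory on $I$ satisfies
$$\sum_{k\in\mathcal S}|e_k^{D_k}-e_k^D|^2\le(2ab\eta)^2|e^D|^2.$$

**Proof.** See Appendix. $\square$

**Theorem 2.** Consider an LQ problem satisfying Assumption 1. Let $p=\lceil\log_2(4\gamma)\rceil$ and $N\ge\gamma\ln(5p^2)$. For every sequence $N_k\ge N$ and every disturbance sequence, the closed loop satisfies
$$\|x_k\|\le3\sqrt\gamma\;2^{-k/(8\gamma)}\|x_0\|+24\gamma^{3/2}\sup_{i<k}\|\delta_i\|. \tag{11}$$

**Proof.** We have $p\ge3$ and $\epsilon\le1/(5p^2)\le1/45$, so $4p^2\eta\le1$. Put $T=2^p\in[4\gamma,8\gamma)$.

Consider the nominal closed loop on $I=\mathcal S=\mathbf I_0^{t-1}$, where $1\le t\le T$. Let $D_k=k+N_k$ and $D=\max_{k\in I}D_k$, so that $e_k^{D_k}=0$. Split the trajectory into its $D$-optimal and forced parts. Their residuals for the deadlines $D_k$ cancel, so Lemma 3 with $a=b=p$, together with (8), gives
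$$|e^D|\le2p\sqrt{\eta\epsilon V_{N-1}(x_0)}+2p^2\eta|e^D|.$$
Hence $|e^D|\le4p\eta\sqrt{V_{N-1}(x_0)}\le p^{-1}\sqrt{V_{N-1}(x_0)}$.

Apply Lemma 1(ii) to the $D$-optimal part and (9) to the forced part. Since $D-t\ge N-1$, (8) yields
$$\sqrt{V_{N-1}(x_t)}\le\frac{q^{t/2}+1/p}{\sqrt{1-\epsilon}}\sqrt{V_{N-1}(x_0)}.$$
The factor is at most $3/2$ for all $t\le T$. For $t=T$ it is at most $(e^{-2}+1/3)\sqrt{45/44}<1/2$.

The argument applies from any starting time. By Lemma 1(i), every $j$-step transition matrix of the sequence $A+BK_{N_k}$ has norm at most $\frac32\sqrt\gamma\,2^{-\lfloor j/T\rfloor}$. Variation of constants gives (11). $\square$

Because (11) holds for each realized sequence, the horizons may be chosen by any feedback rule.

### 4.2 Instability Below the Floor

The counterexample rests on a finite decision problem. A planner pays for inputs $v_k$ and is rewarded for outputs $z_t$, and it sees one output fewer at each step. Although inputs and outputs are only weakly coupled, it keeps paying for rewards that mostly never arrive. Set
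$$h=\lfloor\gamma\rfloor,\qquad\nu=\lfloor\sqrt\gamma\rfloor,\qquad w=h+2\nu,\qquad\tau_k=h+\nu-k.$$

**Lemma 4.** For all sufficiently large $\gamma$, there is an affine map $z(v)=z^0+Mv$ from $R^h$ to $R^w$ with the following properties.

(i) $\|M\|\le63/\ln\gamma$, $\ \|z^0\|^2\le2\nu$ and $\|z(\mathbf 1)\|^2\le2\nu$.

(ii) Let $k\in\mathbf I_1^h$ and fix $v_1=\dots=v_{k-1}=1$. The function
$$\sum_{i=k}^hv_i^2-\sum_{t=1}^{\tau_k}z_t(v)^2 \tag{12}$$
has a unique minimizer over $(v_k,\dots,v_h)$, and this minimizer has $v_k=1$.

**Proof.** See Appendix. $\square$

**Theorem 3.** Let $\gamma$ be sufficiently large and let $1\le N\le2\gamma\ln\ln\gamma-13\gamma$. There are an LQ problem with $Q=I$, $R=I$, $P=\gamma I$ and $\|A\|^2=q$, and a periodic horizon sequence with
$$N\le N_k\le N+3\gamma,\qquad|N_{k+1}-N_k|\le2,$$
for which a nominal closed-loop trajectory diverges exponentially. Assumption 1 holds with $\kappa=0$.

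**Proof.** Put $k_0=h+N$, $k_1=k_0+w$, $\beta=q^{k_1}$ and $\alpha=\sqrt{4\nu/\beta}$. For large $\gamma$ we have $k_1\le\gamma(2\ln\ln\gamma-10)$, and therefore
$$\beta\ge(1-o(1))\,e^{10}/\ln^2\gamma\ge4\|M\|^2. \tag{13}$$

**Part 1.** We first build a periodic plant. Define a $w\times(1+h)$ matrix $\Lambda$ by
$$\Lambda_{t0}=q^{-(k_0+t)/2}z_t^0/\alpha,\qquad\Lambda_{tk}=\sqrt2\,q^{-(k_0+t-k)/2}M_{tk}\quad(k\in\mathbf I_1^h).$$
By Lemma 4(i) and (13), $\|\Lambda\|^2\le\beta^{-1}(2\nu/\alpha^2+2\|M\|^2)\le1$. The rows $s_1^\top,\dots,s_w^\top$ of $[\Lambda\ \ (I-\Lambda\Lambda^\top)^{1/2}]$ are thus well defined and orthonormal in $R^{1+h+w}$. Let $\mathbf e_0,\dots,\mathbf e_h$ be the first coordinate vectors of this space.

In the variable $y=\sqrt\gamma\,x$, the plant is
$$y_{k+1}=\sqrt q\,F_ky_k+b_ku_k,\qquad u_k\in R. \tag{14}$$
Its period consists of the steps $k\in\mathbf I_1^{k_1+1}$, with the following data.

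| Step $k$ | $F_k$ | $b_k$ |
|---|---|---|
| $1,\dots,h$ | $I-\mathbf e_k\mathbf e_k^\top$ | $\mathbf e_k$ |
| $h+1,\dots,k_0$ | $I$ | $0$ |
| $k_0+t$, $\ t\in\mathbf I_1^w$ | $I-s_ts_t^\top$ | $0$ |
| $k_1+1$ | orthogonal, chosen in Part 2 | $0$ |

With $L=\|x\|^2+u^2$ and $E=\gamma\|x\|^2$, the cost (4) at step $k$ is
$$L^e=2u_k^2-q\bigl(\|y_k\|^2-\|F_ky_k\|^2\bigr). \tag{15}$$
Start from $y_1=\alpha\mathbf e_0$ and write $v_k=\sqrt2\,u_k$. For any inputs, $y_k\perp\mathbf e_k$ when $k\le h$, and
$$y_{h+1}=q^{h/2}\alpha\mathbf e_0+\sum_{k=1}^hq^{(h-k)/2}u_k\mathbf e_k.$$
The subtracted term in (15) therefore vanishes except at the steps $k_0+t$. There it equals $q^{k_0+t-h}(s_t^\top y_{h+1})^2=z_t(v)^2$.

**Part 2.** For $k\le h$, choose $N_k=N+\nu+1+2(h-k)$. In the rest of the period, raise the horizon by two per step until it returns to $N_1$, and then hold it. This is possible because more than $h$ steps remain, and the sequence obeys the stated bounds.

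The plan made at step $k\le h$ covers the steps $k,\dots,k_0+\tau_k$. Its inputs after step $h$ have no effect and are zero. By Remark 1 and (15), the plan minimizes (12). Lemma 4(ii) and induction give $v=\mathbf 1$ in closed loop. These plans end before step $k_1+1$, so they do not depend on $F_{k_1+1}$.

Each step multiplies $\|y\|^2$ by $q$. In addition, step $k\le h$ adds $u_k^2=1/2$, and step $k_0+t$ subtracts $z_t(\mathbf 1)^2$. Hence
$$q\|y_{k_1+1}\|^2\ge q(\beta h/2-2\nu)\ge16\nu/\beta=4\alpha^2.$$
The second inequality holds for large $\gamma$ because $\beta\ge1/\ln^2\gamma$ and $h/\nu\sim\sqrt\gamma$. Choose $F_{k_1+1}$ to map $y_{k_1+1}$ to a positive multiple of $\mathbf e_0$. The closed loop is linear and periodic, so this trajectory at least doubles in every period.

**Part 3.** To make the plant time-invariant, take one state block $x^{(k)}$ and one input $u^{(k)}$ for each step of the period. With cyclic indices, let the next value of block $k+1$ be
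$$\sqrt q\,F_kx^{(k)}+\gamma^{-1/2}b_ku^{(k)}.$$
Then $\|A\|^2=q$, so (3) holds with $\kappa=0$. The dynamics and the cost split into independent time-shifted copies of (14). Start one copy as above and the others at zero. The others stay at zero under optimal control, and the first diverges. $\square$

Theorems 2 and 3 together determine the LQ floor.

**Corollary 2.** For all sufficiently large $\gamma$,
$$2\gamma\ln\ln\gamma-13\gamma\le N_{\rm lq}(\gamma)\le2\gamma\ln\ln\gamma+3\gamma.$$

**Remark 3.** Corollary 2 is asymptotic, and its constants have not been optimized. The explicit floor in Theorem 2 is smaller than $\gamma\ln\gamma$ when $\gamma>720$. The dimension of the plant in Theorem 3 grows with $\gamma$.

### 4.3 Consequence for Varying Horizon EMPC

The algorithm of Xiong et al. (2025) adds tightened constraints, a contraction constraint and a horizon filter to the optimization. None of these prevents the instability. In this subsection, symbols not defined above and equation numbers marked X are theirs.

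**Corollary 3.** Take an LQ problem with $Q=I$, $R=I$, $P=\gamma I$ and $\|A\|^2\le q$, and a periodic horizon sequence that gives an unbounded nominal trajectory, as in Theorem 3. Fix $\mu\in(0,1]$ and let $\bar\delta>0$ be sufficiently small. Then Algorithm 2 of Xiong et al. (2025), with the known cost (4), can be tuned so that:

- it generates this horizon sequence near the origin when $\delta\equiv0$;
- every hypothesis of their Theorem 2 holds, except that the horizon is not non-decreasing;
- the closed loop is not ISS.

**Proof.** Let $X$ and $U$ be unit balls. Choose $L_a=L$, $E_a=E$, $\lambda=1$, the zero terminal law, $L_f=\sqrt q$, and
$$a=\frac{\gamma^2}{\gamma+1}<a_p<\gamma,\qquad d=a/\gamma.$$
Their Assumptions 1–3 and conditions (X16) and (X17) hold. For small $\bar\delta$, the set $\Theta\cap\Gamma$ contains all the horizons used. Moreover, the zero input sequence satisfies the tightened constraints from every $x\in X$, at a cost of at most $\gamma\|x\|^2\le d+a$. Thus $\mathbb X_0=X\supseteq\mathbb X_1$.

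By Remark 1, their objective is $J-E(x_k)$. The contraction constraint (X12d) is an upper bound on $J$, so it does not change the minimizer when the problem is feasible. Hence $V_a^e(x,N)\le\gamma\|x\|^2$, and their Assumption 4 holds with $\gamma_0(s)=s^2$ and $\alpha_2(s)=\gamma s^2$.

Let $\delta\equiv0$. Only finitely many horizons occur, so there is a ball $\mathcal B$ about the origin, independent of $\bar\delta$, with two properties. The unconstrained optimal plans from $\mathcal B$ have inputs in $U$ and states in $X_T$, and the candidates (X22) built from them cost at most $a$. These plans satisfy (X12d-1). They also satisfy (X12d-2), because for $N_{k+1}\ge N_k$ the value $V_{N_{k+1}}(x_{k+1})$ is at most both $V_{N_k}(x_k)$ and the cost of the candidate from $x_{k+1}$.

In $\mathcal B$ the algorithm therefore applies $K_{N_k}x_k$ and has $t_k^*=1$. With $\upsilon_k=1$ and $\sigma_k=N_{k+1}-1$, the rule (X30) proposes $N_{k+1}$, and their Algorithm 1 accepts it. Scaling down the unbounded trajectory gives undisturbed trajectories that start arbitrarily near the origin and leave $\mathcal B$. This excludes ISS. $\square$

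## 5 EXAMPLES

### 5.1 A Three-State Cascade

Instability at short horizons does not need a large plant. Consider two lags in series with an input delay,
$$A=\begin{bmatrix}0.9&0.05&0\\0&0.9&0.05\\0&0&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\0\\1\end{bmatrix},$$
with $Q=I$, $R=1$ and $P=\gamma I$. Since $\|A\|\le0.95$, we have $\|A\|^2\le q$ for $\gamma\ge11$, and every fixed horizon is then stabilizing. Also $K_1=0$, because $B^\top A=0$.

Repeat the horizons $3,1,1$ and let $x_0=AB$. Since $(A-0.9I)^2x_0=0$,
$$x_3=(2.43+u_0)A^2B+(u_1-1.458)AB+u_2B.$$
The three vectors on the right are independent. As $\gamma\to\infty$, the horizon-three plan thus tends to $(-2.43,\,1.458,\,0)$. Only its first input is applied, and the next two inputs are zero. The period map $A^2(A+BK_3)$ therefore tends to a matrix with eigenvalue $-1.458$. For all sufficiently large terminal weights the loop is unstable, and Corollary 3 applies.

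### 5.2 The Nonlinear Floor for $\gamma=10$

Here $q=0.9$. For $N=16$, condition (6) fails at $j=2$, since $(1-0.9^{17})(1-0.9^{19})\approx0.7207<0.729$. Repeating the horizons $20,18,16$ thus destabilizes the plant of Theorem 1(b) when $\chi$ is near one. For $N=17$, condition (6) holds at $j=1$ and $j=2$, and all further factors exceed $0.9$. Hence $N_{\rm nl}(10)=17$, although every fixed horizon is stabilizing.

## 6 CONCLUSION

A Lyapunov terminal penalty tolerates any increase of the horizon and any decrease by one. To guarantee stability under arbitrary faster decreases, the horizon needs a floor of $\gamma\ln\gamma+O(\sqrt\gamma)$ for nonlinear plants and $2\gamma\ln\ln\gamma+O(\gamma)$ for LQ problems. The LQ lower bound also limits any extension of the ISS theorem of Xiong et al. (2025), even when the cost is known and strictly dissipative.

The positive results do not cover active state constraints or general learned costs. The term of order $\gamma$ in $N_{\rm lq}$, and the LQ floor for a fixed state dimension, remain open.

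## APPENDIX

**Proof of Lemma 3.** We use induction on $b$. For $b=0$, all $D_k$ equal $D$ and both left sides vanish. Assume both claims for $b-1$ and all $a\le p$. When a claim is applied to a subset of $\mathcal S$, the trajectory is cut after the last time of that subset. Empty subsets contribute nothing.

**Part 1.** We prove (i) for $b$, and may assume that there are at least two deadlines. Split them into nonempty lower and upper groups of at most $2^{b-1}$ elements each. Let $D'$ be the largest element of the lower group, and put
$$\mathcal S_1=\{k\in\mathcal S:D_k\le D'\},\qquad\mathcal S_2=\mathcal S\setminus\mathcal S_1,$$
$$\Delta_1=(V_{D_--s}-V_{D'-s})(x_s),\qquad\Delta_2=(V_{D'-s}-V_{D-s})(x_s).$$
By (i) for $b-1$ and Lemma 1(i), the residuals $e_k^{D_k}$ on $\mathcal S_2$ have squared norm at most $4(b-1)^2\eta\Delta_2$.

Up to the last time of $\mathcal S_1$, the deadline $D'$ is admissible. Split the trajectory there into a $D'$-optimal part and a forced part. By (i) for $b-1$, the residuals $e_k^{D_k}$ of the first part have squared norm at most $4(b-1)^2\eta\Delta_1$ on $\mathcal S_1$. The forced part has $|e^{D'}|^2\le\eta\Delta_2$ by Lemma 2. By (ii) for $b-1$, its residuals $e_k^{D_k}$ on $\mathcal S_1$ have norm at most
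$$(1+2p^2\eta)\sqrt{\eta\Delta_2}\le2\sqrt{\eta\Delta_2}.$$

The first two contributions have disjoint supports. The total norm is therefore at most
$$2(b-1)\sqrt{\eta(\Delta_1+\Delta_2)}+2\sqrt{\eta\Delta_2}\le2b\sqrt{\eta(\Delta_1+\Delta_2)},$$
which is (i).

**Part 2.** We prove (ii) for $b$ by induction on $a$. If $I=\{s\}$, the left side vanishes because $x_s=0$. Otherwise, split $I$ into consecutive nonempty intervals $I_1$ and $I_2$ of at most $2^{a-1}$ times each, with $I_2$ starting at $t$. On $I_2$, split the trajectory into a $D$-optimal part starting from $x_t$ and a forced part.

By the induction hypothesis, the trajectory on $I_1$ and the forced part on $I_2$ together contribute a sequence of norm at most $2(a-1)b\eta|e^D|$. All deadlines used on $I_2$ are at least $t+N$. By Part 1, (8) and (9), the $D$-optimal part contributes a sequence of squared norm at most
$$4b^2\eta\,\frac{\epsilon}{1-\epsilon}V_{D-t}(x_t)\le4b^2\eta^2|e^D|^2.$$
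The triangle inequality gives (ii). $\square$

**Proof of Lemma 4.** Define angles $\theta_j=\vartheta/(2j-1)$ for $1-\nu\le j\le\nu$, and $\theta_j=0$ otherwise. Choose $\vartheta$ so that $\sum_{j=1}^\nu\theta_j=\pi/2$. Then $\theta_{1-j}=-\theta_j$ and
$$\vartheta\le\frac{\pi}{\ln(2\nu+1)}\le\frac{2\pi}{\ln\gamma}.$$
We take $\gamma$ so large that $\vartheta\le1/20$.

Let $O(\theta)$ be the counterclockwise plane rotation by $\theta$. Give the grid point $(k,t)$ the index $j(k,t)=h+\nu+1-k-t$. For $k\in\mathbf I_1^h$ and $t\in\mathbf I_1^w$, define
$$\begin{bmatrix}r_{k,t}\\c_{k,t}\end{bmatrix}=O(\theta_{j(k,t)})\begin{bmatrix}r_{k,t-1}\\c_{k-1,t}\end{bmatrix}. \tag{16}$$
With $\phi_j=\sum_{i\ge j}\theta_i$, the boundary values and the outputs are
$$r_{k,0}=v_k,\qquad c_{0,t}=\sin\phi_{j(0,t)},\qquad z_t=c_{h,t}.$$
This defines the affine map $z(v)$. On every rectangle of the grid, the entering and leaving signals have the same sum of squares.

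**Part 1.** We prove (ii) and the bounds on $z^0$ and $z(\mathbf 1)$. Note that $\phi_1=\pi/2$, and that $\phi_j=0$ for $j>\nu$ and for $j\le1-\nu$. Both predecessors of a point of index $j$ have index $j+1$. Hence, for $v=\mathbf 1$, the solution of (16) is
$$r_{k,t}=\cos\phi_{j(k,t)},\qquad c_{k,t}=\sin\phi_{j(k,t)}.$$
In particular $r_{k,\tau_k}=0$, because $j(k,\tau_k)=1$. The vectors $(c_{0,t})_t$ and $z(\mathbf 1)$ each have at most $2\nu$ nonzero entries, all of modulus at most one. Thus $\|z(\mathbf 1)\|^2\le2\nu$, and conservation with $v=0$ gives $\|z^0\|^2\le2\nu$.

By conservation on rows $k,\dots,h$ and columns $1,\dots,\tau_k$, the function (12) equals
$$\sum_{i=k}^hr_{i,\tau_k}^2-\sum_{t=1}^{\tau_k}c_{k-1,t}^2.$$
The second sum does not depend on $v_k,\dots,v_h$. The map from these variables to $(r_{i,\tau_k})_{i\ge k}$ is affine and lower triangular, and its diagonal entries are nonzero products of cosines. The unique minimizer therefore makes every $r_{i,\tau_k}$ zero. Its first entry is the unique solution of $r_{k,\tau_k}=0$, which is $v_k=1$.

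**Part 2.** We estimate a matrix product. Let $\zeta=e^{\mathrm i\omega}$ with $|\omega|\le\pi$, and put $Z=\operatorname{diag}(1,\zeta)$. Define the unitary matrices
$$W_j=Z^jO(\theta_j)Z^{-j}=\exp X_j,\qquad X_j=\theta_j\begin{bmatrix}0&-\zeta^{-j}\\\zeta^j&0\end{bmatrix}.$$
We claim that
$$\|W_{1-\nu}\cdots W_\nu-I\|\le10\vartheta. \tag{17}$$
Let $l=\min\{\nu,\lfloor1/|\omega|\rfloor\}$, with $l=\nu$ if $\omega=0$. The central product $W_{1-l}\cdots W_l$ equals $I$ at $\zeta=1$, because the angles cancel. Each factor differs from its value at $\zeta=1$ by at most $|\theta_jj\omega|\le\vartheta|\omega|$. The central product is therefore within $2l\vartheta|\omega|\le2\vartheta$ of $I$.

If $l<\nu$, then $(l+1)|\omega|>1$. For $j>l$, put $Y_j=\sum_{i=j}^\nu X_i$, with $Y_{\nu+1}=0$. Abel summation gives $\|Y_j\|\le\pi\theta_j/|\omega|$. Consequently,
$$\|W_j(I+Y_{j+1})-(I+Y_j)\|\le\|W_j-I-X_j\|+\|W_j-I\|\,\|Y_{j+1}\|\le\frac{2\pi\theta_j^2}{|\omega|}.$$
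Telescoping, with $\theta_j\le\vartheta/j$ and $\sum_{j>l}j^{-2}\le2/(l+1)$, gives
$$\|W_{l+1}\cdots W_\nu-I\|\le\|Y_{l+1}\|+4\pi\vartheta^2\le\pi\vartheta+4\pi\vartheta^2\le4\vartheta.$$
The same bound holds for $W_{1-\nu}\cdots W_{-l}$, because $W_{1-j}(\zeta)^{-1}=ZW_j(\bar\zeta)Z^{-1}$. Adding the three bounds proves (17).

**Part 3.** We bound $M$. Replace the values $c_{0,t}$ by zero, so that $z=Mv$. Each row contains exactly one point of each index $j\in\mathbf I_{1-\nu}^\nu$. Encode the signals at the points of index $j$ as a pair of polynomials in $\zeta$, with row $k$ giving the coefficient of $\zeta^k$. By (16), passing from index $j+1$ to index $j$ multiplies this pair by $O(\theta_j)Z$, modulo $\zeta^{h+1}$.

The initial pair is $(\hat v,0)$, where $\hat v=\sum_kv_k\zeta^k$. Hence $\hat r=\sum_kr_{k,w}\zeta^k$ satisfies $\hat r\equiv\psi\hat v\pmod{\zeta^{h+1}}$, where the polynomial $\psi$ is the upper left entry of
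$$O(\theta_{1-\nu})Z\cdots O(\theta_\nu)Z=Z^{\nu-1}W_{1-\nu}\cdots W_\nu Z^{\nu+1}.$$

On the unit circle, (17) and unitarity give $|\psi-1|\le10\vartheta\le1/2$ and $|\psi|^2\ge1-100\vartheta^2$. By the maximum principle, $\psi$ has no zero in the closed unit disc. Thus $\hat v$ is a truncation of the power series $\hat r/\psi$, and Parseval's identity yields
$$\sum_kr_{k,w}^2\ge(1-100\vartheta^2)\|v\|^2.$$
Conservation on the whole grid now gives $\|Mv\|^2=\|v\|^2-\sum_kr_{k,w}^2\le100\vartheta^2\|v\|^2$. Therefore $\|M\|\le20\pi/\ln\gamma\le63/\ln\gamma$. $\square$
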